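\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{proc}[thm]{Procedure}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem*{rem}{Remark}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\lev}{level}
\DeclareMathOperator{\size}{size}

\begin{document}

\begin{center}
{\Large\bf The Slack Needed to Reallocate Tasks of Arbitrary Lengths}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Keywords}

Online scheduling, reallocation, resource augmentation, porous sets

\section*{Abstract}

We study how to maintain a non-preemptive schedule for at most $n$ tasks of arbitrary lengths, each with a time window, under insertions and deletions. We are promised that the tasks would always fit even if they were $\g$ times as long. Lim, Gilbert and Lim guessed that $\g=2$ permits $O(1)$ reallocations per insertion. We show that $\Omega(n)$ reallocations are necessary for every constant $\g$ and every fixed number of processors. For one processor we then determine how large $\g$ has to be. For fixed $\e>0$ and $(\log n)^5\le r\le n^{1-\e}$, the least $\g$ that permits $r$ reallocations per operation is $\Theta(\log n/\log\log r)$. The allocator is deterministic, has a worst-case guarantee, and may reallocate on deletions as well as insertions. The lower bound holds for randomized allocators and amortized cost. It extends down to constant $r$, where it gives $\g=\Omega(\log n)$ and where we have no matching allocator.

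\section{Introduction}

A schedule that accepts bookings and cancellations must occasionally move an existing booking to make room for a new one. The usual protection is to run the system below capacity. When all tasks have the same length this works very well: a sufficiently large constant factor of spare capacity makes the number of moves per request almost independent of the size of the schedule.

Real tasks have different lengths, and then the shape of the spare capacity matters as much as its amount. A long task needs one contiguous gap, and the scheduler does not know where the gap will be needed or how long it must be. This paper determines the price of keeping such gaps available. The price is not constant, and it falls very slowly as the scheduler is allowed more moves.

\section{The variable-length reallocation problem}

A task has a positive real length and a time window, and must run without interruption inside its window on one processor. The system starts empty, and each operation inserts or deletes one task. After every operation the allocator must present a valid schedule, and it pays one unit for each old task that it has moved. We assume that the system always has at most $n$ tasks and is always \emph{$\g$-underallocated}, meaning that a valid schedule would exist even with all lengths multiplied by $\g$. There is one processor unless stated otherwise. We count only reallocations, and not computation time.

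Lim et al.\ (2015) \cite{LGL} showed that $\Omega(n)$ reallocations per operation can be forced when $\g<2$, and left all $\g\ge2$ open. Their second open question asks whether $O(1)$ reallocations per insertion suffice at $\g=2$, and they guessed that the answer is yes.

\section{Main results}

Our main result is the trade-off between underallocation and reallocation cost.

\begin{thm}[Trade-off]\label{main}
Fix any $\e\in(0,1)$. There are constants $c,C>0$ such that the following hold on one processor for all sufficiently large $n$.
\begin{enumerate}
\item If $(\log n)^5\le r\le n$ and $\g\ge C\frac{\log n}{\log\log r}$, some deterministic allocator makes at most $r$ reallocations on every operation.
\item If $4\le r\le n^{1-\e}$ and $\g\le c\frac{\log n}{\log\log r}$, no allocator, even a randomized one, has amortized cost at most $r$.
\end{enumerate}
\end{thm}

Thus polylogarithmic cost becomes possible at underallocation $\Theta(\log n/\log\log\log n)$, while even cost $n^{0.99}$ needs underallocation $\Theta(\log n/\log\log n)$. Between these two orders of magnitude the optimal cost is doubly exponential in $\Theta(\g^{-1}\log n)$.

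The negative half follows from a bound that applies to any number of processors.

\begin{thm}[Inefficiency]\label{neg}
There is an absolute constant $C$ with the following property. Take any real $\g\ge2$ and integers $p\ge1$ and $r\ge4$. If
\[
n\ \ge\ r\cdot\g^{C(p-1)}\cdot\min(\g,\log r)^{C\g},
\]
then every allocator for $p$ processors has amortized cost at least $r$. In particular the cost is $\Omega(n)$ for any fixed $\g$ and $p$.
\end{thm}

The linear cost can be forced on an insertion, before any deletion has taken place. So the guess in \cite{LGL} is false, and remains false if $2$ is replaced by any other constant.

\section{Related work}

\subsection{Tasks with windows}

Bender et al.\ (2013) \cite{BFFFG} introduced the model. For unit tasks and a large constant $\g$ they obtained $O(\log^*n)$ reallocations per operation, and they raised the question of other lengths. Lim et al.\ (2015) \cite{LGL} treated unit tasks with equal window lengths on one processor, where $\g=1+\e$ permits $O(\frac1\e\log\frac1\e)$ reallocations. For variable lengths they gave the bound for $\g<2$ mentioned above. They also gave a linear bound for every $\g$ under a weaker promise, which the newly inserted task is allowed to break. We know of no earlier allocator with sublinear cost for arbitrary lengths and windows.

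In the offline setting, Bansal et al.\ (2007) \cite{BCKPSS} showed that constant extra speed makes non-preemptive single-processor scheduling tractable. Our results show that constant extra speed is far from enough to keep a schedule stable.

\subsection{Other reallocation problems}

Variable sizes have been studied without windows in storage reallocation, for example by Bender et al.\ (2014) \cite{COSR} and Jin (2026) \cite{Jin}. There a request cannot dictate where its gap must be.

Gupta et al.\ (2014) \cite{GKS} used spare capacity to obtain short augmenting paths in online assignment, and we use the same standard principle. Krishnaswamy et al.\ (2023) \cite[Theorem C.1]{KLS} proved that fully dynamic load balancing within a factor $\alpha=o(\log n)$ needs recourse $n^{\Omega(1/\alpha)}$. The first half of our adversary is of the same kind as theirs, and is a weighted form of the halving argument in the Reallocation Requirement theorem of \cite{LGL}. By itself that half gives only $\g=\Omega(\log n/\log r)$.

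\subsection{Porous sets}

A set is porous iff it has a gap of fixed relative size at every location and scale. A subset of the line with relative gap size $\varrho$ has dimension $1-\Omega(\varrho)$; see Koskela and Rohde (1997) \cite{KR} and J\"arvenp\"a\"a et al.\ (2010) \cite{JJKRRS}. Lemma~\ref{por} is a finite version of this known estimate, which we prove directly. Our allocator locates its gaps by a marker word that cannot overlap itself, a device familiar from the synchronizing codes of E.~N.~Gilbert (1960) \cite{Gil}.

\section{Summary}

The lower bound in Section~\ref{small} combines two effects. Firstly, an allocator with budget $r$ cannot move a significant volume of old tasks while much longer tasks are being inserted. By repeatedly halving the window and multiplying the length by about $r$, the adversary reaches density about $q/\g$ after $q$ rounds. Secondly, the allocator must keep a gap of relative size $1/\g$ in every interval that could be the window of a long task. Doing so over $m$ binary scales limits the density to about $e^{-\Omega(m/\g)}$. With $n$ tasks we can afford $q\approx\g/\log r$ and $m\approx\log n$, and comparing the two densities gives the bound.

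The allocator in Section~\ref{large} reserves a hole in every dyadic interval, and tasks stay out of the larger holes unless their windows are too small to allow it. This alone fails, because tiny tasks with tiny windows can obstruct everything outside the holes. So we release a hole gradually as its surroundings become obstructed. The outcome is a bipartite graph between tasks and disjoint bins that always expands and changes little on each operation.

Section~\ref{multi} transfers the lower bound to several processors.

\section{Definitions}

\subsection{General notation}

Logarithms are to base $2$, except for $\ln$. All time intervals are half-open, and $|A|$ is the total length of a finite union $A$ of intervals. The \textbf{density} of $A$ in an interval $Z$ is $|A\cap Z|/|Z|$.

\subsection{Reallocation terminology}

An \textbf{instance} is a finite set of tasks, where task $j$ has length $\ell_j>0$ and a bounded window $W_j$. A \textbf{$\g$-solution} gives each task $j$ a \textbf{slot} of length $\g\ell_j$ within $W_j$ on some processor, such that slots on the same processor are disjoint. A \textbf{solution} is a $1$-solution.

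Call a sequence of operations \textbf{legal} (for $n,\g$) iff it starts from the empty instance and every instance that it produces has at most $n$ tasks and has a $\g$-solution. A sequence that is legal for $\g$ is also legal for every smaller value.

An \textbf{allocator} is an online algorithm that knows $n,\g$ and maintains a solution on every legal sequence. It \textbf{reallocates} a task on an operation iff the task is present both before and after, with different slots.

An allocator has \textbf{amortized cost at most $r$} iff for some constant $B$ it makes at most $rT+B$ reallocations in expectation on every fixed legal sequence of $T$ operations. It has \textbf{amortized cost at least $r$} iff this fails for every smaller value.

\section{Small underallocation}\label{small}

Throughout this section there is one processor and $\g\ge2$ is a power of $2$.

\subsection{Preliminaries}

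The \textbf{parts of depth $i$} of an interval $Z$ are its $2^i$ equal subintervals. The \textbf{pieces} of a part are its $2\g$ equal subintervals, which are themselves parts. Given a set $A$ and $\eta>0$, call a part \textbf{crowded} iff $A$ has density at least $\eta$ in every one of its pieces.

\begin{lem}[Porosity]\label{por}
Take any $m\ge1$, and let $Y$ be the union of the crowded parts of $Z$ of depths $1,\dots,m$. Then
\[
|A\cap Z|\le|Y|+\bigl(\eta+e^{-(m-1)/(4\g)}\bigr)|Z|.
\]
\end{lem}

\begin{proof}
We remove disjoint parts from $Z$ in stages $1,\dots,m$. At stage $i$, consider each part $Q$ of depth $i$ that is disjoint from everything removed so far. If $Q$ is crowded, remove it. Otherwise remove one of its pieces in which $A$ has density less than $\eta$. By induction, after stage $i$ every part of depth $i$ meets exactly one removed part.

Let $u_i$ be the length that remains after stage $i$. Take any $i\ge2$ and any part $P$ of depth $i-1$ that has not been wholly removed before stage $i$. The unique removed part that meets $P$ lies in one half of $P$, so the other half loses length at least $|P|/(4\g)$ at stage $i$. These parts $P$ cover everything that remains after stage $i-1$. Hence $u_i\le(1-\frac1{4\g})u_{i-1}$, and so $u_m\le e^{-(m-1)/(4\g)}|Z|$.

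The removed crowded parts lie in $Y$, and the other removed parts contain at most $\eta|Z|$ of $A$. Adding the three contributions gives the claim.
\end{proof}

\subsection{Lower bound}

Take any integers $r\ge1$ and $1\le q\le\g$, and set
\[
K=9r,\qquad m=1+\lceil4\g\ln(16\g/q)\rceil,\qquad n_q=2^{m+11}\g^2r.
\]
For $1\le t\le q$ set
\[
n_t=(2K)^{q-t}n_q,\qquad L_t=K^{t-1},\qquad w_t=2\g n_tL_t.
\]
Then $w_{t+1}=w_t/2$ for $t<q$. A \textbf{run} is a call of Round$(1,[0,w_1))$ below. All its random choices are uniform and independent, and it never looks at the allocator.

\begin{proc}[Round]
Round$(t,Z)$, where $|Z|=w_t$, does the following.
\begin{enumerate}
\item Insert $n_t$ tasks with length $L_t$ and window $Z$. These tasks and this round have \textbf{rank} $t$.
\item If $t<q$, repeat $2K$ times: choose a random half $Z'$ of $Z$ and call Round$(t+1,Z')$.
\item If $t=q$, repeat $n_q$ times: choose a random $Q$ among all parts of $Z$ of depths $1,\dots,m$, insert a \textbf{probe} task with length $|Q|/\g$ and window $Q$, and delete it.
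\item Delete the tasks inserted in Step 1.
\end{enumerate}
\end{proc}

\begin{thm}[Lower Bound]\label{lb}
If $n\ge2^{14}\g^2r\,(18r)^{q-1}(16\g/q)^{3\g}$, then every allocator has amortized cost at least $r$. This holds even on sequences that consist only of runs.
\end{thm}

\begin{proof}
We show that a run is legal, that a cheap allocator must let the density grow, and that the probes are then expensive.

\medskip\noindent\textbf{Legality.}
The tasks of a round of rank $t$, stretched by $\g$, have total length $w_t/2$. They therefore fit in a half of their window that is disjoint from the window of the current subround or probe, if there is one. This gives a $\g$-solution at all times. There are never more than $1+\sum_tn_t\le2n_1$ tasks, and $2n_1\le n$ because $2^m\le4(16\g/q)^{3\g}$.

A run has $n_1/n_t$ rounds of rank $t$ and has $n_1$ probes. So it has exactly $T=2(q+1)n_1\le4qn_1$ operations, and it leaves the system empty.

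Let $M$ be the number of reallocations in a run. We claim that $\E M>4rqn_1\ge rT$, whatever happened before the run. Concatenating arbitrarily many runs and then fixing their random choices proves the theorem. Suppose for a contradiction that $\E M\le4rqn_1$.

\medskip\noindent\textbf{Growth of the density.}
Take any round $R$ with rank $t$ and window $Z$. Its \emph{body} consists of the states from the end of its Step 1 to the start of its Step 4. Let $f(R)$ be the minimum, over the body, of the density in $Z$ of the slots of tasks of rank at most $t$. Let $\lambda(R)$ be the total length of the tasks of rank less than $t$ that are reallocated during $R$.

If $t=1$ then $f(R)=\frac1{2\g}$. Otherwise let $R'$ be the round that calls $R$. The state just before $R$ belongs to the body of $R'$, and $Z$ is a half of the window of $R'$ chosen independently of that state. So in that state the tasks of rank less than $t$ have expected density at least $\E f(R')$ in $Z$. During $R$ this density falls by at most $\lambda(R)/w_t$, while the tasks of rank $t$ add $\frac1{2\g}$ throughout the body. Therefore
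\[
\E f(R)\ \ge\ \E f(R')+\frac1{2\g}-\frac{\E\lambda(R)}{w_t}.
\]

Let $F_t$ be the average of $\E f(R)$ over the rounds of rank $t$, and let $M_i$ be the number of reallocations of tasks of rank $i$. Rounds of equal rank share no operations and have equally many subrounds. Averaging thus gives
\[
F_t\ \ge\ F_{t-1}+\frac1{2\g}-\frac1{2\g n_1}\sum_{i<t}K^{i-t}\,\E M_i.
\]
Summing over $t$ and using $K-1\ge8r$, we obtain
\[
F_q\ \ge\ \frac q{2\g}-\frac{\E M}{2\g n_1(K-1)}\ \ge\ \frac q{4\g}.
\]

\medskip\noindent\textbf{Cost of the probes.}
Consider the state just before a probe is inserted in a round $R$ with window $Z$. Apply Porosity (Lemma~\ref{por}) to the union $A$ of the current slots, with $\eta=\frac1{16\g}$. By the choice of $m$ we get $|Y|/w_q\ge f(R)-\frac q{8\g}$.

Wherever the probe is placed, its slot contains a whole piece of its window $Q$. If $Q$ is crowded, this piece meets at least $\eta|Q|/(2\g L_q)$ current slots, and all their tasks must be reallocated. There are fewer than $2^{m+1}$ choices for $Q$, and the crowded ones have total length at least $|Y|$. So given the current state, the expected cost of the insertion is at least
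\[
\frac{\eta|Y|}{2^{m+2}\g L_q}=64\g r\,\frac{|Y|}{w_q}.
\]
Summing over all $n_1$ probes gives $\E M\ge64\g rn_1\bigl(F_q-\frac q{8\g}\bigr)\ge8rqn_1$, a contradiction.
\end{proof}

\begin{rem}
For $q=1$ we have $f(R)=\frac1{2\g}$ whatever the allocator does. The insertion of the very first probe then has expected cost more than $r$. Hence unlimited reallocations on deletions would not rescue the guess in \cite{LGL}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{neg} for $p=1$, and of Theorem~\ref{main}(2)]
With $q=1$, Theorem~\ref{lb} needs only $r\g^{O(\g)}$ tasks. With $r\ge4$ and $q=\lceil\g/\log r\rceil$ we have $(18r)^{q-1}\le16^\g$ and $16\g/q\le16\log r$, so it needs only $r(\log r)^{O(\g)}$ tasks. Rounding a real $\g\ge2$ up to a power of $2$ changes only the constants. This proves Theorem~\ref{neg} for $p=1$.

For Theorem~\ref{main}(2) it suffices to consider $\g=c\log n/\log\log r$, which is at least $2$ for large $n$. Let $r'=\lfloor r\rfloor+1$. If $c$ is small enough in terms of $\e$, then $r'(\log r')^{O(\g)}\le2n^{1-\e}n^{\e/2}\le n$. So the amortized cost is at least $r'>r$.
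\end{proof}

\section{Large underallocation}\label{large}

We now describe a single-processor allocator HA (for ``hole allocator''). Fix an integer $s$ with $4\le s\le\sqrt{\log n}$, and set
\[
a=\lfloor\log_4s\rfloor,\qquad D=\lceil4\log n\rceil+9,\qquad\rho=16s.
\]
Let $g=2^d$ be the least power of $2$ with $g\ge4D/a$, and let $\g=2^{11}g=O(\log n/\log s)$. Since $1\le a\le s$ and $s^2\le\log n$, we have
\begin{equation}\label{par}
2^s\le n,\qquad g\ge16s,\qquad4^{-\lceil4D/g\rceil}\ge1/s.
\end{equation}

The main ideas are the following.
\begin{enumerate}
\item Tasks run only inside holes, and each hole takes up a fraction $1/g$ of a dyadic interval.
\item Avoiding all the larger holes over $D$ scales may leave only a fraction $1/s$ of the space. To compensate, $s$ consecutive length classes share the holes of $s$ further scales. Sharing costs $2^{O(s)}$ reallocations, which is the source of the double logarithm in Theorem~\ref{main}.
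\item A hole is opened to shorter tasks at a bounded rate as windows accumulate around it.
\item A hidden fractional assignment decides how much of each shared hole goes to each class.
\end{enumerate}

\subsection{Preliminaries}

\begin{defn}[Nodes, holes and bins]
For $k\in\mathbb Z$, a \textbf{node} of \textbf{level} $k$ is an interval $Q=[x,x+1)\cdot8g2^k$ with $x\in\mathbb Z$. Its \textbf{capacity} is $\capa(Q)=2^k$. Any two nodes are nested or disjoint.

The \textbf{address} of a node $Q\subseteq P$ relative to a node $P$ is the binary word that records the halves taken from $P$ down to $Q$, with $0$ for left. The \textbf{hole} $H(P)$ is the node with address $\sigma=01^{d-1}$ relative to $P$. It lies in the second quarter of $P$ and has length $8\capa(P)$.

The two halves of $H(P)$ are the \textbf{private bin} and the \textbf{shared bin} of $P$. We give each of them the capacity $\capa(P)$, so the length of a bin is four times its capacity.
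\end{defn}

\begin{defn}[Classes and groups]
Task $j$ has \textbf{class} $i=\lceil\log\ell_j\rceil$, \textbf{size} $2^i$ and \textbf{group} $\lfloor i/s\rfloor$. The private bin of a node of level $k$ \textbf{accepts} the tasks of class $k$, and its shared bin accepts the tasks of group $\lfloor k/s\rfloor-1$.
\end{defn}

Thus each bin serves one group. A task of class $i$ is accepted by the shared bins of $s$ consecutive levels, all strictly between $i$ and $i+2s$. The remaining definitions depend on the current instance.

\begin{defn}[Openings]
Call a node \textbf{dirty} iff it contains the window of some task, and \textbf{clean} otherwise. Let $\delta_k(P)$ be the number of dirty nodes of level $k$ within the node $P$.

If $0\le\lev(P)-k\le D$ and $\delta_k(P)\ge2$, let the \textbf{opening} $O_k(P)$ be the union of the leftmost $\rho(\delta_k(P)-1)$ nodes of level $k$ in $P$, or all of $P$ if there are not that many. Otherwise let $O_k(P)=\varnothing$. Let $U_i(P)$ be the longest of the nested intervals $O_i(P),\dots,O_{i+2s-1}(P)$.

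Call $P$ \textbf{available} iff all its openings are empty and no window contained in $P$ meets $H(P)$. In particular every clean node is available.
\end{defn}

\begin{defn}[Task graph]
A task $j$ of class $i$ is \textbf{adjacent} to a bin of a node $Q$ iff all the following hold.
\begin{enumerate}
\item[(A1)] The bin accepts $j$, and $Q\subseteq W_j$.
\item[(A2)] $Q$ is available.
\item[(A3)] $Q\subseteq U_i(P)$ for every node $P$ such that $Q\subseteq H(P)$ and $W_j\not\subseteq P$.
\end{enumerate}
Call a node \textbf{live} iff at least one of its bins is adjacent to some task.
\end{defn}

We also need the following standard fact.

\begin{lem}[Augmentation]\label{aug}
Take any bipartite graph with at most $N$ left vertices, in which every set of left vertices has at least twice as many neighbours as elements. Then any matching can be extended to any unmatched left vertex by changing the partners of at most $\log N$ other left vertices.
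\end{lem}

\begin{proof}
Let $V_0$ consist of the unmatched vertex. As long as all neighbours of $V_z$ are matched, let $V_{z+1}$ be the set of their partners. Then $V_z$ has at least $2^z$ elements, so $V_z$ has an unmatched neighbour for some $z\le\log N$. Augment along a shortest alternating path to that neighbour.
\end{proof}

\subsection{The hole allocator}

For each group $t$, split every task of that group into \textbf{tokens} of size $2^{st}$. Give every bin $b$ that serves the group $\capa(b)/2^{st}$ \textbf{seats}. A task has at most $2^s$ tokens and a bin has at most $4^s$ seats. A token may take any seat of a bin that is adjacent to its task. Tokens are only bookkeeping, so moving them is free.

Given a seating, let $x(b,i)$ be the total size of the tokens of class $i$ in bin $b$, divided by $2^i$. The \textbf{quota} of class $i$ in $b$ is $y(b,i)=\lceil2x(b,i)\rceil$.

\begin{algo}[HA]\leavevmode

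\noindent\textbf{Variables} (initially empty)
\begin{itemize}
\item A matching of all tokens to seats.
\item An assignment of every task to an adjacent bin, with at most $y(b,i)$ tasks of class $i$ in bin $b$.
\item A slot for every task within its bin.
\end{itemize}
\textbf{Implementation} (the same for Insert and Delete)
\begin{enumerate}
\item Update the instance and the task graph, creating or discarding the tokens of the given task.
\item Unseat every token whose task is no longer adjacent to the token's bin. Then seat all unseated tokens one at a time by Augmentation.
\item Recompute the quotas. Unassign every task that is no longer adjacent to its bin, and then as few other tasks as are needed to meet the quotas.
\item Assign all unassigned tasks one at a time by Augmentation. Each class $i$ is handled separately, with bin $b$ represented by $y(b,i)$ right vertices.
\item In every bin whose set of tasks has changed, place its tasks end to end from the left.
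\end{enumerate}
\end{algo}

Note that HA never computes a $\g$-solution.

\begin{thm}[HA's properties]\label{ha}
On every sequence that is legal for $n$ and $\g=2^{11}g$, HA maintains a solution and makes $O(s\,64^s\log^4n)$ reallocations on each operation.
\end{thm}

\begin{proof}
We use three properties of the task graph, which are proved below.
\begin{itemize}
\item Separation (Lemma~\ref{sep}): distinct live nodes have disjoint holes.
\item Expansion (Lemma~\ref{exp}): the bins adjacent to a set of tasks from one group have total capacity at least twice the total size of the set.
\item Stability (Lemma~\ref{stab}): on each operation, the edges lost by surviving tasks are incident to at most $\beta=O(s\,4^s\log^2n)$ bins.
\end{itemize}

\noindent\textbf{Validity.}
By Expansion, any set of tokens from one group can use at least twice as many seats. There are at most $n2^s\le n^2$ tokens, so Step 2 succeeds with paths of length $O(\log n)$.

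Now take any set $X$ of tasks of class $i$. All their tokens sit in bins adjacent to $X$, so the values $x(b,i)$ of those bins sum to at least the number of tasks in $X$. Their quotas sum to at least twice that number, and so Step 4 also succeeds with paths of length $O(\log n)$.

A bin accepts only tasks whose size is at most its capacity. Hence the total size assigned to $b$ is at most
\[
\sum_iy(b,i)2^i\ \le\ 2\capa(b)+\sum_{i:\,2^i\le\capa(b)}2^i\ \le\ 4\capa(b),
\]
which is the length of $b$. So Step 5 succeeds, and no bin holds more than $4\cdot4^s$ tasks. Each slot lies in its window by (A1), and the occupied bins are disjoint by Separation.

\medskip\noindent\textbf{Total costs.}
At most $\beta4^s+2^s$ tokens are created, discarded or unseated. So $\mu=O(\beta4^s\log n)$ tokens enter or leave seats in Steps 1 and 2. The departure of a token lowers one quota by at most $2$. Step 3 therefore unassigns at most $4\beta4^s+2\mu$ tasks, and Step 4 changes the bins of $O(\beta4^s\log^2n)$ tasks. Step 5 repacks $O(\beta4^s\log^2n)$ bins with $O(4^s)$ tasks each, and no other slot changes. The total is $O(\beta16^s\log^2n)=O(s\,64^s\log^4n)$.
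\end{proof}

\begin{lem}[Separation]\label{sep}
Distinct live nodes have disjoint holes.
\end{lem}

\begin{proof}
Suppose that distinct live nodes $P,Q$ have intersecting holes. Then the nodes are nested, say $Q\subsetneq P$, and $H(Q)\subseteq H(P)$. Let $v$ be the address of $Q$ relative to $P$, so that the word $v\sigma$ begins with $\sigma$. The word $v$ is non-empty and is followed by a $0$, whereas $\sigma$ has no $0$ after its first letter. So $v$ has at least $d$ letters, which means that $Q\subseteq H(P)$.

Take a task $j$, of class $i$, that is adjacent to a bin of $Q$. Then $W_j\supseteq Q$ meets $H(P)$. Since $P$ is available, $W_j\not\subseteq P$ and $U_i(P)=\varnothing$. This contradicts (A3).
\end{proof}

\begin{lem}[Expansion]\label{exp}
Take any instance that has at most $n$ tasks and has a $\g$-solution. Take any set $X$ of its tasks from one group, with total size $\size(X)$. Then the bins adjacent to $X$ have total capacity at least $2\size(X)$.
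\end{lem}

\begin{proof}
For each task we find a node that contains a portion of its slot in the $\g$-solution and in which the task is adjacent to many bins.

\medskip\noindent\textbf{Witnesses.}
Fix a $\g$-solution. In it, a task $j$ of class $i$ has a slot of length more than $\g2^{i-1}=2\cdot8g2^{i+6}$. So the slot properly contains a node $E_j$ of level $i+6$. The nodes $E_j$ are disjoint, and each has capacity $64$ times the size of its task. Hence for any node $P$,
\begin{equation}\label{vol}
\size(\{j:E_j\subseteq P\})\le\capa(P)/64.
\end{equation}
Also $E_j$ is clean, because a window inside $E_j$ would force its task's slot inside $E_j$ too.

Say that $j$ \emph{crosses} a node $P$ iff $W_j\not\subseteq P$ and $W_j$ contains the first or the last quarter of $P$. Then $j$ crosses $E_j$, and $U_i(E_j)=\varnothing$. Every node that $j$ crosses has length at most $4|W_j|$. So there is a largest node $P_j\supseteq E_j$ such that $j$ crosses $P_j$ and $U_i(P_j)\ne P_j$. Let $G_j\subseteq W_j$ be the first or last quarter of $P_j$, and let $h_j=\lev(P_j)-i\ge6$.

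\medskip\noindent\textbf{Good nodes.}
Call a node $Q\subseteq G_j$ \emph{good} for $j$ iff its address relative to $P_j$ does not contain $\sigma$ as a contiguous subword. We claim that if $Q$ is good and clean, then each of its bins that accepts $j$ is adjacent to $j$.

Conditions (A1) and (A2) are immediate. For (A3), take any $P$ with $Q\subseteq H(P)$ and $W_j\not\subseteq P$. Goodness excludes $P\subseteq P_j$, so $P\supsetneq P_j$. The interval $W_j$ meets the second quarter of $P$ and extends beyond $P$, so $j$ crosses $P$. By the maximality of $P_j$ we get $U_i(P)=P\supseteq Q$, as required.

Next we count good nodes. Among the nodes $u$ levels below $G_j$,
\begin{equation}\label{good}
\text{the fraction that are good is at least }4^{-\lceil4u/g\rceil}.
\end{equation}
Indeed, the address of a random such node is the fixed prefix $00$ or $11$ followed by $u$ independent random bits. Cut these bits into $\lceil4u/g\rceil$ blocks of length at most $g/4$. A block begins with $0$ and contains no copy of $\sigma$ with probability at least $\frac12-\frac g4\cdot2^{-d}=\frac14$. If every block does so, then the node is good, because a copy of $\sigma$ cannot continue into a block that begins with $0$.

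Finally we count dirty nodes. Suppose that $h_j\le D$, and take any $k\le\lev(P_j)$ with $i\le k<i+2s$. Since $O_k(P_j)\ne P_j$, the definition of an opening gives
\begin{equation}\label{dirty}
\delta_k(P_j)\le1+2^{\lev(P_j)-k}/\rho.
\end{equation}

\medskip\noindent\textbf{Three kinds of task.}
Write $h=h_j$.
\begin{itemize}
\item Call $j$ \emph{low} iff $h\le\min(g/4,D)$. By \eqref{good} and \eqref{dirty}, the number of good clean nodes of level $i$ is at least
\[
2^{h-4}-1-2^h/\rho\ \ge\ 2^{h-5},
\]
since $h\ge6$ and $\rho\ge64$. So $j$ is adjacent to private bins within $P_j$ of total capacity at least $\capa(P_j)/32$.

\item Call $j$ \emph{medium} iff $g/4<h\le D$. Take any of the $s$ levels $k$ whose shared bins accept $j$, and let $h'=\lev(P_j)-k$. By \eqref{par} we have $h'>g/4-2s\ge2s$, and so $2^{h'}\ge16s$. By \eqref{par}, \eqref{good} and \eqref{dirty}, the number of good clean nodes of level $k$ is at least
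\[
\frac{2^{h'}}{4s}-1-\frac{2^{h'}}{16s}\ \ge\ \frac{2^{h'}}{8s}.
\]
Summing over the $s$ levels, $j$ is adjacent to shared bins within $P_j$ of total capacity at least $\capa(P_j)/8$.

\item Call $j$ \emph{high} iff $h>D$. Let $u=h-2\ge4\log n+8$. By \eqref{good} there are at least $2^{u-8u/g-2}\ge2^{u/2-2}\ge4n^2$ good nodes of level $i$. At most $n$ nodes of any one level are dirty. So $j$ is adjacent to bins of total capacity at least $3n^22^i$.
\end{itemize}

\medskip\noindent\textbf{Conclusion.}
If $X$ contains a high task, of class $i$, we are done because $\size(X)\le n2^{i+s}\le n^22^i$.

Otherwise divide $X$ into families: one for all its medium tasks, and one for its low tasks of each class. Take any family. The maximal nodes among its nodes $P_j$ are disjoint, and they contain the nodes $E_j$ of the whole family. By \eqref{vol}, their total capacity is at least $64$ times the total size of the family. Each such maximal node $P$ equals $P_j$ for some $j$ in the family, and so contains adjacent bins of total capacity at least $\capa(P)/32$.

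Thus each family is adjacent to bins whose total capacity is at least twice its total size. These bins are shared for the medium family, and are private bins of nodes of level $i$ for the low family of class $i$. So no bin is counted twice.
\end{proof}

\begin{lem}[Stability]\label{stab}
For each operation there are $O(s\,4^sD^2)$ bins such that every edge lost by a surviving task is incident to one of them.
\end{lem}

\begin{proof}
Let $W$ be the window of the task that is inserted or deleted, and let $J$ be the instance without that task. The nodes that contain $W$ form a chain, with at most one on each level. The nodes whose dirtiness changes are exactly the nodes of this chain that are clean in $J$. In particular each $\delta_k(P)$ changes by at most $1$.

\medskip\noindent\textbf{Changed openings.}
Call a pair $(k,P)$ \emph{changed} iff the operation changes $O_k(P)$. For such a pair, $P$ contains a chain node of level $k$ that is clean in $J$, and so $P$ is on the chain. Also $\delta_k(P)\ge2$ in the larger instance, so $P$ is dirty in $J$. Let $k_0$ be the lowest level at which the chain is dirty in $J$. Since every ancestor of a dirty node is dirty,
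\[
k<k_0\le\lev(P)\le k+D.
\]
Hence there are at most $D^2$ changed pairs, and they involve at most $D$ nodes.

\medskip\noindent\textbf{Deletion.}
Openings can only shrink, and available nodes stay available. So an edge at a node $Q$ can be lost only through (A3). In that case there is a changed pair $(k,P)$ with $|\lev(Q)-k|<2s$ such that $Q\subseteq O_k(P)$ holds before the deletion but not after it. Then $Q$ meets one of the at most $\rho$ nodes of level $k$ that leave $O_k(P)$. This allows at most $\rho(4^s+2s)$ nodes $Q$ for each changed pair.

\medskip\noindent\textbf{Insertion.}
Openings can only grow. So an edge can be lost only through (A2), at a previously live node $Q$ that becomes unavailable. Either $Q$ belongs to a changed pair, or $W\subseteq Q$ and $W$ meets $H(Q)$.

Suppose that two nodes $Q\subsetneq P$ of the latter kind differ in level by at least $d$. Then $Q\supseteq W$ meets $H(P)$ and is no longer than $H(P)$. So $H(Q)\subseteq Q\subseteq H(P)$, which contradicts Separation (Lemma~\ref{sep}) for $J$. Hence there are at most $d$ nodes of that kind, and at most $D+d=O(D)$ nodes lose edges.
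\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
Take $s=\lfloor\sqrt{\log r}\rfloor$, which lies between $4$ and $\sqrt{\log n}$ for large $n$. Then HA needs underallocation $O(\log n/\log\log r)$. By Theorem~\ref{ha} its cost is $2^{O(\sqrt{\log r})}r^{4/5}$, which is at most $r$ for large $n$.
\end{proof}

\begin{rem}
Suppose that all lengths are known to lie in $[1,\Delta]$ with $\Delta\le n$. Then for $(\log n)^5\le r\le\Delta^{1-\e}$ the threshold becomes $\Theta(\log\Delta/\log\log r)$.

For the lower bound, all lengths in a run lie in $[1,n_1]$, so Theorem~\ref{lb} applies with $\Delta$ in place of $n$. For the upper bound, define $D$ with $\Delta$ in place of $n$ and ignore all nodes of level above $D$. Every $E_j$ is retained, no task is high, and the proofs are otherwise unchanged.
\end{rem}

\section{Multiple processors}\label{multi}

With several processors an allocator might hope to keep one of them empty for long tasks. The adversary can prevent this with nested layers of tiny tasks.

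\begin{proof}[Proof of Theorem~\ref{neg} for $p\ge2$]
We may assume that $\g$ is a power of $2$. Consider the runs of Section~\ref{small} for underallocation $2\g$. They use at most $2n_1$ tasks at a time, with lengths at least $1$ and windows in $[0,w_1)$, where $w_1=4\g n_1$. We turn any allocator for $p$ processors and underallocation $\g$ into a single-processor allocator for these runs.

First, for each $z=1,\dots,p-1$, tile $[0,w_1)$ with windows of length $\omega_z=\frac12(2\g)^{1-z}$, and insert one task of length $\omega_z/\g$ for each of these windows. Call these tasks layer $z$. Then pass on the operations of the runs with all task lengths doubled. There is always a $\g$-solution, with one processor for each layer and one for the doubled tasks. The number of tasks is at most
\[
2n_1+\sum_{z=1}^{p-1}\frac{w_1}{\omega_z}\ \le\ 2n_1\bigl(1+4(2\g)^{p-1}\bigr)\ =\ 2n_1\g^{O(p-1)}.
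\]

Consider any solution that the allocator presents. Every interval of length $1=2\omega_1$ in $[0,w_1)$ contains a window of layer $1$, and hence a slot of layer $1$. For $z<p-1$, a slot of layer $z$ has length $2\omega_{z+1}$, so it likewise contains a slot of layer $z+1$. Thus every such interval contains a time at which $p-1$ layer tasks are running. It follows that the slots of two doubled tasks cannot have an interval of length $1$ in common.

Give each original task the middle half of the slot of its doubled task. If two middle halves shared a point $x$, both slots would contain $[x-\frac12,x+\frac12)$, which is impossible. So the middle halves form a single-processor solution, in which a task moves only when its doubled task is reallocated.

The layers are inserted only once and affect only the additive constant $B$. The claim therefore follows from Theorem~\ref{lb}, with the same two choices of $q$ as for $p=1$.
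\end{proof}

\section{Open questions}

Firstly, what happens for $r<(\log n)^5$? Constant cost requires $\g=\Omega(\log n)$, but at that underallocation our bound for HA, with $s=4$, is only $O(\log^4n)$. We do not know whether $\g=O(\log n)$ permits constant cost.

Secondly, does the upper bound extend to several processors? Theorem~\ref{neg} gives the same lower bound for every fixed $p$. However, the layers in Section~\ref{multi} need a number of tasks exponential in $p$, so the answer may be different for large $p$.

Thirdly, HA must reallocate on deletions, because a deletion can close an opening. Can the same trade-off be attained in the worst case by an allocator that moves tasks only on insertions?

\end{document}
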